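# The price of symmetry in distortion models: sharp lower bounds on the number of extreme points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant odds ratio model on events is induced by a distance and yields belief functions, but on $n$ outcomes its balls can have $n!$ extreme points. We show that this cost is unavoidable. Consider a continuous distance whose small balls are the credal sets of 3-monotone lower probabilities that vary continuously with the centre. Then, for every small radius, some ball has at least $2^{n-1}$ extreme points. If the distance is also permutation invariant and $n\ge4$, every small ball around the uniform distribution has exactly $n!$. Both bounds are attained, and the second statement fails for $n=3$. The proofs assume no differentiability. They rest on a reciprocity law between the faces of different balls.

**Keywords:** Neighbourhood models, constant odds ratio, belief functions, extreme points, lower bounds.

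## 1. Introduction

A distortion model replaces a probability measure by a ball around it. Montes, Miranda and Destercke [4, 5] compare such models by several criteria. These include whether the distorting function is a distance, whether the lower probability is completely monotone, and how many extreme points the ball has. Each of the following models does well on only two of the three:

- The linear vacuous model is completely monotone and has $n$ extreme points, but its distorting function is not symmetric.
- The total variation model comes from a distance and has $n(n-1)$ extreme points, but in general it is only 2-monotone.
- The constant odds ratio model [9], restricted to events, comes from a distance and is completely monotone, but it has $n!$ extreme points at the uniform distribution [4, Prop. 17]. No coherent lower probability has more [10].

We ask whether some other model could do well on all three, and prove that none can. Suppose that the small balls of a continuous distance are credal sets of 3-monotone lower probabilities. Then some of them have at least $2^{\lceil n/2\rceil}$ extreme points. If these lower probabilities vary continuously with the centre, the bound rises to $2^{n-1}$, which the Kolmogorov distance attains. If in addition the distance is permutation invariant and $n\ge 4$, it rises to $n!$. Within this last class, the constant odds ratio model cannot be improved by a single extreme point.

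Earlier counts concern particular models [1, 2, 4, 5] or give upper bounds [7, 10]; see also [3] for neighbourhoods that are not polytopes. The faces and normal cones of a single 2-monotone credal set are studied in [6, 7, 8]. We know of no earlier lower bound for a class of distortion models defined by axioms. For a distance induced by a norm, central symmetry of the balls would make the question easy. In our setting, arbitrarily small balls can be triangles (Example 2), so we have to relate balls with different centres.

Section 2 recalls the necessary concepts and Section 3 presents the reciprocity law. Sections 4 and 5 give the two main bounds, Section 6 treats the constant odds ratio on gambles, and Section 7 concludes. The proofs are gathered in the Appendix.

## 2. Preliminary concepts

Let $\mathcal X=\{1,\dots,n\}$ with $n\ge2$. We write $\mathbb P^*$ for the set of strictly positive probability measures on $\mathcal X$, $u$ for the uniform one, and $\|\cdot\|$ for the $\ell_1$ norm. Braces are omitted from small sets. An event is *non-trivial* if it is neither $\emptyset$ nor $\mathcal X$.

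A coherent lower probability $L$ has conjugate $U(A)=1-L(A^c)$ and credal set $\mathcal M(L)=\{Q\mid Q(A)\ge L(A)\ \forall A\}$. It is *$k$-monotone* if
$$L\Big(\bigcup_{i=1}^kA_i\Big)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}L\Big(\bigcap_{i\in I}A_i\Big)$$
for all events $A_1,\dots,A_k$. It is *completely monotone*, or a *belief function*, if this holds for all $k$. For distinct $i,j\notin S$, put
$$\Delta_{ij}L(S)=L(S\cup ij)-L(S\cup i)-L(S\cup j)+L(S).$$
These numbers are non-negative when $L$ is 2-monotone. When $L$ is 3-monotone they are also non-decreasing in $S$, as one sees by taking the events $S\cup ij$, $S\cup ik$ and $S\cup jk$.

An event $A$ is *tight* at $Q\in\mathcal M(L)$ if $Q(A)=L(A)$. The *marginal vector* of an ordering of $\mathcal X$ is the measure that agrees with $L$ on all its initial segments. For 2-monotone $L$ we use three classical facts [7]:

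- The extreme points of $\mathcal M(L)$ are exactly the marginal vectors.
- The tight events at a point are closed under unions and intersections.
- The expectation of a gamble with $n$ distinct values has a unique minimiser in $\mathcal M(L)$.

Suppose that $\mathcal M(L)$ has non-empty interior in the simplex. We call $A$ *essential* if $Q(A)=L(A)$ defines a facet. In the relative interior of that facet, $A$ is the only non-trivial tight event. By Farkas' lemma, the indicator of any event tight at $Q$ is a constant plus a non-negative combination of indicators of essential events tight at $Q$.

## 3. Symmetric distortion models: general setting

By a *distance* we mean a continuous metric $d$ on $\mathbb P^*$, that is, a function satisfying Ax.1–Ax.3 and Ax.5 of [4]. Its balls are $B^\delta(P)=\{Q\in\mathbb P^*\mid d(Q,P)\le\delta\}$.

**Definition 1.** A distance is *$k$-monotone at* $P_0\in\mathbb P^*$ if there are a neighbourhood $V$ of $P_0$ and $\delta_0>0$ such that
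$$B^\delta(P)=\mathcal M(L^\delta_P)\qquad\forall P\in V,\ \forall\delta\in(0,\delta_0),$$
where each $L_P^\delta$ is a $k$-monotone lower probability. It is *regular* at $P_0$ if, in addition, $P\mapsto L_P^\delta$ is continuous on $V$ for each such $\delta$.

Regularity is not among the axioms of [4]. The formulas for the lower probabilities show that it holds for the total variation and Kolmogorov distances and for the constant odds ratio on events. From now on we omit $\delta$ from the notation.

Symmetry says that $Q\in B(P)$ if and only if $P\in B(Q)$. Our first result shows that it also determines the face of $B(Q)$ on which $P$ lies.

**Theorem 1 (Reciprocity).** *Let $d$ be 2-monotone and regular at $P_0$. There is a neighbourhood $W$ of $P_0$ such that, for all sufficiently small $\delta$, all $P\in W$, all $Q\in B(P)$ and all events $A$,*
$$Q(A)=L_P(A)\iff P(A)=U_Q(A).$$

In [4, Prop. 2], models of the form $h(P_0)$ are represented as neighbourhood models. Reciprocity gives a local converse for distances.

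**Proposition 2.** *In the setting of Theorem 1, let $P\in W$ and let $A$ be essential for $L_P$. Then there is a function $h_A$ such that $L_{P'}(A)=h_A(P'(A))$ for all $P'$ near $P$.*

## 4. Distances with 3-monotone balls

We first make no invariance assumption.

**Theorem 3.** *Let $d$ be 3-monotone and regular at $P_0$. For all sufficiently small $\delta$, the ball $B(P_0)$ has an extreme point $Q$ such that $B(Q)$ has at least $2^{n-1}$ extreme points.*

The bound is attained by one of the models in [5].

**Example 1.** Consider the Kolmogorov distance $\max_k|P(\{1,\dots,k\})-Q(\{1,\dots,k\})|$. For $\delta<\min_iP(i)/2$, its ball is the parallelotope
$$P+\sum_{k<n}[-\delta,\delta]\,(e_k-e_{k+1}),$$
where the $e_k$ are the unit vectors. It has $2^{n-1}$ extreme points. It is the credal set of a belief function with mass $2\delta$ on each pair $\{k,k+1\}$ and the remaining mass on singletons. ♦

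Without regularity we obtain a weaker bound, which is still exponential.

**Proposition 4.** *Let $d$ be 3-monotone at $P_0$, and fix a neighbourhood of $P_0$. For all sufficiently small $\delta$, some ball of radius $\delta$ centred in that neighbourhood has at least $2^{\lceil n/2\rceil}$ extreme points.*

## 5. Optimality of the constant odds ratio on events

The Kolmogorov distance depends on an ordering of the outcomes. We call $d$ *permutation invariant* if relabelling the outcomes in both arguments does not change its value. The following is our main result.

**Theorem 5.** *Let $n\ge4$, and let $d$ be a permutation invariant distance that is 3-monotone and regular at $u$. Then $B(u)$ has exactly $n!$ extreme points for all sufficiently small $\delta$.*

The constant odds ratio on events has $L_P(A)=(1-\delta)P(A)/(1-\delta P(A))$. It satisfies the hypotheses by [4, Prop. 17, Thm. 18, Prop. 19].

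The linear vacuous model shows that symmetry cannot be dropped, and Example 1 shows the same for permutation invariance. Total variation shows that 2-monotonicity is not enough. The restriction on $n$ is also needed.

**Example 2.** Let $n=3$, $F(x)=\min\{2(x-\frac13),\,x-\frac13\}$ and
$$d(P,Q)=\max_i|F(P(i))-F(Q(i))|.$$
This is a permutation invariant distance. Its small balls are the probability intervals $P(i)-a_i\le Q(i)\le P(i)+b_i$. Here $a_i$ and $b_i$ are continuous in $P$, and $0<a_i\le b_i$ because $F$ is concave.

Probability intervals are 2-monotone [1], so for complete monotonicity we only need to check the Möbius mass of $\mathcal X$. For $\{i,j,k\}=\mathcal X$, the attained deviations are
$$a_i'=\min\{a_i,b_j+b_k\},\qquad b_i'=\min\{b_i,a_j+a_k\},$$
and the mass of $\mathcal X$ is $\sum_i(b_i'-a_i')$. It is non-negative if $b_i'=b_i$ for all $i$. Otherwise, say $b_1'=a_2+a_3\ge a_2'+a_3'$. Then it is again non-negative, since
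$$b_2'+b_3'\ge\min\{b_2,a_1\}+\min\{b_3,a_1\}\ge a_1'.$$

Thus $d$ is regular and its small balls are given by belief functions. At $u$ we have $a_i=\delta/2$ and $b_i=\delta$, so $B(u)$ is a triangle. ♦

## 6. Optimality of the constant odds ratio on gambles

The constant odds ratio on gambles has $2^n-2$ extreme points [4, Prop. 13]. It escapes Theorem 5 because its balls are not determined by their lower probabilities. This count is also optimal, under a stronger local assumption.

**Proposition 6.** *Let $d$ be a permutation invariant distance such that $d(Q,u)/N(Q-u)\to1$ as $Q\to u$, for some norm $N$. Suppose that the small balls around $u$ are polytopes whose lower envelopes on events are 3-monotone. Then $B(u)$ has at least $2^n-2$ extreme points for all sufficiently small $\delta$.*

The distance $d_{COR}$ of [4] satisfies these hypotheses, with $N(v)=n(\max_iv_i-\min_iv_i)$.

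## 7. Conclusions

Three known models attain the lower bound for their class of distances.

| Assumptions on small balls | Bound | Attained by |
|---|---|---|
| 3-monotone, regular | $2^{n-1}$ | Kolmogorov |
| 3-monotone, regular, permutation invariant, $n\ge4$ | $n!$ | Constant odds ratio on events |
| Polytopes 3-monotone on events, permutation invariant, tangent to a norm at $u$ | $2^n-2$ | Constant odds ratio on gambles |

We leave open whether regularity can be removed from the two main bounds, and whether Proposition 6 holds for $n\ge4$ without the tangent norm.

## Appendix A. Proofs

Fix $\rho>0$ such that the closed $\ell_1$-ball of radius $2\rho$ around $P_0$ lies in $V\cap\mathbb P^*$, and fix $0<\varepsilon<\rho/100$. The distance has a positive minimum over the pairs with $\|P-P_0\|\le\rho$ and $\|Q-P\|=\varepsilon$. Take $\delta$ below this minimum and below $\delta_0$. By continuity of $d$ and convexity of the balls, whenever $\|P-P_0\|\le\rho$,
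$$P\in\operatorname{int}B(P)\quad\text{and}\quad\|Q-P\|<\varepsilon\quad\forall Q\in B(P).\tag{1}$$
Put $W=\{P\mid\|P-P_0\|<\rho/2\}$. In the proofs of Theorems 1, 3 and 5 and of Proposition 2, all centres lie within $10\varepsilon$ of $W$, so (1) applies to them.

For $Q\in B(P)$, let $T(P,Q)$ be the set of non-trivial events $A$ with $Q(A)=L_P(A)$. Lemmas 7 and 8 assume the hypotheses of Theorem 1.

**Lemma 7.** *Let $Q\in B(P)$.*

*(a) $T(P',Q')\subseteq T(P,Q)$ for all $(P',Q')$ near $(P,Q)$ with $Q'\in B(P')$.*

*(b) $T(P,Q)=\emptyset$ if and only if $T(Q,P)=\emptyset$.*

*(c) If $Q'\in B(P)$ and $T(P,Q')=T(P,Q)$, then $T(Q',P)=T(Q,P)$.*

*Proof.* (a) By regularity, strict inequalities persist under small perturbations.

(b) If $T(Q,P)=\emptyset$, then $P\in B(Q')$ for all $Q'$ near $Q$. By symmetry, $Q$ is interior to $B(P)$. The converse is the same statement with $P$ and $Q$ exchanged.

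(c) For $P'$ near $P$, both $Q$ and $Q'$ satisfy all constraints of $B(P')$ outside $T(P,Q)$, and they agree on the events in $T(P,Q)$. Hence $Q\in B(P')$ if and only if $Q'\in B(P')$. By symmetry, $B(Q)$ and $B(Q')$ coincide near $P$. An event $A$ is tight at $P$ exactly when $R\mapsto R(A)$ has a local minimum at $P$ on the ball. So the two balls have the same tight events at $P$. □

**Lemma 8.** *If $T(P,Q)=\{A\}$ and $T(Q,P)=\{C\}$, then $C=A^c$.*

*Proof.* Suppose not. If $A\cap C\neq\emptyset$, put $E=A\cap C$, $I=E$ and $J=A\setminus E$. Otherwise $A\cup C\ne\mathcal X$, and we put $E=A\cup C$, $I=E\setminus A$ and $J=E^c$. In both cases $E$ is non-trivial, $I\subseteq C$ and $J\cap C=\emptyset$. By (1) and regularity,
$$\eta=\min\{R(E)-L_R(E)\mid\|R-P_0\|\le\rho\}>0.$$

Consider the measures $R\in B(P)$ with $R\le Q$ on the points of $I$, $R\ge Q$ on the points of $J$, and $R=Q$ elsewhere. Choose one that minimises $R(E)$. Since $I\cup J$ is $A$ or $A^c$, the event $A$ is tight at $R$.

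No further mass can be moved from $i\in I$ to $j\in J$, so some event $T_{ij}$ tight at $R$ contains $i$ but not $j$. In the two cases we have, respectively,
$$E=\bigcup_{i\in I}\Big(A\cap\bigcap_{j\in J}T_{ij}\Big),\qquad E=A\cup\bigcup_{i\in I}\bigcap_{j\in J}T_{ij}.$$
Thus $E$ is tight at $R$, and $R(E)\le P(E)-\eta$.

Let $Q'=(1-\theta)Q+\theta R$, with $\theta<1$ close to $1$. Then
$$T(P,Q')=\{A\},\qquad Q'(E)\le P(E)-\eta/2,\qquad\|Q'-Q\|=2\big(Q(C)-Q'(C)\big).$$
Lemma 7(c) gives $T(Q',P)=\{C\}$. We can therefore repeat the construction inside $B(Q')$, with the same $E$ and with $A$ and $C$ exchanged. This yields $P'$ with $T(Q',P')=\{C\}$, $T(P',Q')=\{A\}$ and
$$P'(E)\le Q'(E)-\eta/2,\qquad\|P'-P\|=2\big(P(A)-P'(A)\big).$$

Iterate to obtain pairs $(P^k,Q^k)$. The values $Q^k(A)$ and $P^k(C)$ never change. Since $Q^k(C)\ge L_{Q^k}(C)=P(C)$, the total distance travelled by $Q^k$ is at most $2(Q(C)-P(C))<\varepsilon$. The same holds for $P^k$. Hence the pairs stay in the region where (1) holds, and the iteration never stops. But each round lowers $P^k(E)$ by at least $\eta$, which is impossible. □

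*Proof of Theorem 1.* First let $A\in T(P,Q)$ be essential. Choose $Q'$ close to $Q$ with $T(P,Q')=\{A\}$. By Lemma 7(a) and (b),
$$\emptyset\ne T(Q',P)\subseteq T(Q,P).$$
So $P$ lies on a facet of $B(Q')$, defined by some $C\in T(Q,P)$. Choose $P'$ close to $P$ with $T(Q',P')=\{C\}$. Lemma 7(a) and (b) give $T(P',Q')=\{A\}$, and Lemma 8 gives $C=A^c$. Thus $P(A)=U_Q(A)$.

For an arbitrary tight event $A$, write its indicator as a constant plus a non-negative combination of indicators of essential tight events. The measure $P$ maximises the probability of each of them over $B(Q)$, and hence also that of $A$. The converse follows by exchanging $P$ and $Q$ and passing to $A^c$. □

*Proof of Proposition 2.* Choose $Q$ with $T(P,Q)=\{A\}$, so that $T(Q,P)=\{A^c\}$. For $P'$ and $Q'$ in small convex open neighbourhoods of $P$ and $Q$, all other non-trivial constraints are strict. Therefore
$$Q'(A)\ge L_{P'}(A)\iff d(P',Q')\le\delta\iff P'(A)\le U_{Q'}(A).$$
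Shrink the first neighbourhood so that $L_{P'}(A)$ lies in the open interval of available values $Q'(A)$. Then $L_{P'}(A)$ is determined by the set of $Q'$ that satisfy these conditions. By the last condition, this set depends only on $P'(A)$. □

For a 3-monotone $L$ and an event $A$, let $G_A$ be the graph on $A$ in which $ij$ is an edge when $\Delta_{ij}L(A\setminus ij)>0$. Write $G=G_{\mathcal X}$. Then $G_A$ is a subgraph of $G$, and
$$ij\in G\iff U(ij)<U(i)+U(j).\tag{2}$$

**Lemma 9.** *Let $L$ be 3-monotone, and suppose that $\mathcal M(L)$ has non-empty interior.*

*(a) $G$ is connected.*

*(b) A non-trivial event $A$ is essential if $G_A$ is connected and $G$ induces a connected graph on $A^c$.*

*Proof.* (a) By telescoping, $1-L(A)-L(A^c)$ is a sum of terms $\Delta_{ij}L(S)$ with $i\in A$ and $j\notin A$. If no edge leaves a non-trivial $A$, all these terms vanish. Then $Q(A)$ is constant on $\mathcal M(L)$, a contradiction.

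(b) Swapping two consecutive elements $i,j$ of an ordering, preceded by the set $S$, changes the marginal vector by $\pm\Delta_{ij}L(S)(e_i-e_j)$. Apply this to orderings that list $A$ first. The face on which $A$ is tight then contains a segment in the direction $e_i-e_j$ for each edge of the two graphs. These directions span a space of dimension $n-2$. □

**Lemma 10.** *Let $L$ be 3-monotone. If an extreme point $R$ of $\mathcal M(L)$ satisfies $R(i)>L(i)$ for $m$ indices $i$, then $\mathcal M(L)$ has at least $2^m$ extreme points.*

*Proof.* Let $R$ be the marginal vector of the ordering $s_1,\dots,s_n$. Put $S_k=\{s_1,\dots,s_k\}$, and let $N_k$ count the marginal vectors of the restriction of $L$ to subsets of $S_k$. The orderings of $S_k$ that end in $s_k$ give $N_{k-1}$ vectors, all with $s_k$-coordinate $R(s_k)$.

The orderings that begin with $s_k$ give vectors with $s_k$-coordinate $L(s_k)$. Their remaining coordinates form the marginal vectors of $L+M$ on $S_{k-1}$, where
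$$M(S)=L(S\cup s_k)-L(s_k)-L(S).$$
By 3-monotonicity $M$ is supermodular, so its marginal vectors dominate it. An event that is tight for a marginal vector of $L+M$ is therefore tight for the corresponding marginal vectors of both $L$ and $M$. Consequently, two orderings that give the same vector for $L+M$ give the same vector for $L$. So this second family also has at least $N_{k-1}$ members.

Hence $N_k\ge N_{k-1}$ always, and $N_k\ge2N_{k-1}$ when $R(s_k)>L(s_k)$. Since $R(s_1)=L(s_1)$, the result follows. □

*Proof of Theorem 3.* Write $P=P_0$. By Lemma 9(a), there is an ordering $s_1,\dots,s_n$ in which each $s_k$ with $k\ge2$ is adjacent, in the graph $G$ of $L_P$, to some earlier $s_l$. Let $Q$ be the marginal vector of the reverse ordering. Then $Q(S_k)=U_P(S_k)$ for all initial segments $S_k=\{s_1,\dots,s_k\}$. Submodularity of $U_P$ and (2) give
$$Q(s_k)\le U_P(s_ls_k)-U_P(s_l)<U_P(s_k)\qquad(k\ge2).$$
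By Theorem 1, $P(S_k)=L_Q(S_k)$ for all $k$, and $P(s_k)>L_Q(s_k)$ for $k\ge2$. So $P$ is an extreme point of $B(Q)$, and Lemma 10 applies with $m=n-1$. □

*Proof of Proposition 4.* Property (1) did not use regularity. Take $\rho<1/4$ so small that the ball of radius $2\rho$ lies in the given neighbourhood, and take $\varepsilon<\rho^2/n^2$. Maximise
$$\sum_i i\,\big(Q(i)-P(i)\big)-\sum_i\big(P(i)-P_0(i)\big)^2$$
over the compact set of pairs with $\|P-P_0\|\le\rho$ and $Q\in B(P)$. The function vanishes at $(P_0,P_0)$ and is negative when $\|P-P_0\|=\rho$. So a maximiser $(P,Q)$ has $\|P-P_0\|<\rho$.

The measure $Q$ maximises the expectation of $i\mapsto i$ over $B(P)$. By symmetry and first-order optimality, $P$ minimises the expectation of $i\mapsto i+2(P(i)-P_0(i))$ over $B(Q)$. Both gambles have $n$ distinct values. Hence each of $P$ and $Q$ is an extreme point of the ball around the other.

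For every $i$, either $Q(i)\ge P(i)>L_P(i)$ or $P(i)>Q(i)>L_Q(i)$. One alternative holds for at least $\lceil n/2\rceil$ indices, and Lemma 10 finishes the proof. □

We now assume the hypotheses of Theorem 5, with $P_0=u$, and reduce the problem to four outcomes.

Put $a=\{3\}$ and $b=\{4,\dots,n\}$. Let $H$ be the set of measures with equal masses at the points of $b$. We identify $H$ isometrically with the measures on $\{1,2,a,b\}$. For $P\in H$, averaging over the permutations of $b$ maps $B(P)$ into $B(P)\cap H$ and preserves the masses of $1,2,a,b$. Moreover, every marginal vector of the restriction of $L_P$ to these four outcomes comes from a marginal vector of $L_P$. Hence $B(P)\cap H$ is the credal set of that restriction.

These sets inherit symmetry, 3-monotonicity, regularity and (1). So Theorem 1, Proposition 2 and Lemma 9 apply to them. We work on the four outcomes unless stated otherwise.

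Let $P_{\tau,s}\in H$ have masses $\tau,\tau,s$ at $1,2,a$. Its lower probability $L$ is invariant under exchanging $1$ and $2$. Define the following continuous functions of $(\tau,s)$:
$$\alpha=\Delta_{1a}L(\emptyset),\qquad\beta=\Delta_{1b}L(\emptyset),\qquad\mu=\Delta_{ab}L(\emptyset),\qquad\nu=\Delta_{12}L(ab).$$
The *axis* consists of the points with $s=(1-2\tau)/(n-2)$. There the full lower probability is invariant under the permutations of $\{3,\dots,n\}$, and this gives
$$\beta\ge\alpha\qquad\text{and}\qquad\nu=0\Rightarrow1a\in G\qquad\text{on the axis.}\tag{3}$$
Indeed, $\beta\ge\Delta_{14}L(\emptyset)=\alpha$ by 2-monotonicity. If $\nu=0$, then in the connected graph on all $n$ outcomes, $1$ is adjacent to some $k\ge3$, and hence to $3$. By (2), this edge is also present on four outcomes.

**Lemma 11.** *Fix $t$, and let $Q_s=P_{t,s}\in W$ for $s$ in an open interval $I$. Suppose that $\mu>0$ on $I$ and that $\nu=0$ at some point of $I$. Then:*

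*(a) $\nu=0$ on $I$.*

*(b) $L(1)$, $\alpha$, $\beta$ and the graph $G$ are constant on $I$.*

*(c) If $\alpha,\beta>0$, then $L(a)$, $L(b)$ and $\mu$ are affine functions of $s$.*

*Proof.* Put $w=U(1)-L(1)$, and consider a point with $\nu=0$. All $\Delta_{12}L(S)$ vanish there, so the increment of $L$ on adding $1$ does not depend on whether $2$ is present. The increments on adding $1$ to $\emptyset,a,b,ab$ are
$$L(1),\qquad L(1)+\alpha,\qquad L(1)+\beta,\qquad L(1)+w.$$
Hence $\alpha+\beta\le w$ by 3-monotonicity, and
$$1a\in G\iff\beta<w,\qquad1b\in G\iff\alpha<w.\tag{4}$$
The same conditions describe these edges in $G_{1ab}$. At least one of them is present, because $G$ is connected and $12\notin G$. The edge $ab$ is present because $\mu>0$.

By Lemma 9(b) and the symmetry between $1$ and $2$, the events $1$ and $2ab$ are essential. Proposition 2 then shows that $L(1)$ and $U(1)$ are constant on a subinterval around the point.

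Wherever $\nu>0$, the event $ab$ is essential, so $L(ab)$ is locally constant in $s$. On our subinterval, the continuous function $\nu=2U(1)-1+L(ab)$ is therefore locally constant wherever it is positive. As it has a zero, it vanishes on the whole subinterval. Thus the zero set of $\nu$ is open and closed in $I$. This proves (a), and shows that $L(1)$, $w$ and $L(ab)$ are constant on $I$.

Next consider a point with $0<\alpha<w$. By (4) and Lemma 9(b), the events $a$, $1a$, $2a$ and $12a$ are essential. Take nearby centres with masses $t+p,\ t+q,\ s$ at $1,2,a$. Proposition 2 and invariance give continuous functions $f_0,f_1,f_2$ such that
$$L(a)=f_0(s),\quad L(1a)=f_1(s+p),\quad L(2a)=f_1(s+q),\quad L(12a)=f_2(s+p+q).$$
By 2-monotonicity,
$$f_2(s+p+q)-f_1(s+p)-f_1(s+q)+f_0(s)\ge0.\tag{5}$$
By (a), equality holds when $p=q=0$. So $f_2-f_1=f_1-f_0=:g$.

Taking $q=0$ in (5) gives $g(s+p)\ge g(s)$ for all nearby $s$ and all small $p$ of either sign. Hence $g$ is locally constant. Taking $q=p$ and $q=-p$ now shows that $f_0$ is both midpoint convex and midpoint concave, so it is locally affine.

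Thus $\alpha=g-L(1)$ is locally constant wherever $0<\alpha<w$. Being continuous with values in $[0,w]$, it is constant on $I$. The same argument applies with $a$ and $b$ exchanged, and with (4) this proves (b).

If $\alpha,\beta>0$, both lie in $(0,w)$. So $L(a)$ and $L(b)$ are affine on $I$, and hence so is $\mu=L(ab)-L(a)-L(b)$. □

**Lemma 12.** *Let $P$ be a point of the axis within $10\varepsilon$ of $u$, with $\Delta_{12}L_P(\emptyset)=0$. Put $t=L_P(1)$, $s_-=L_P(12a)-2t$ and $s_+=U_P(a)$.*

*(a) If $ab\in G$ at $P$, then the segment $\{P_{t,s}\mid s_-\le s\le s_+\}$ meets the axis, and $\nu=0$ and $\mu>0$ on it.*

*(b) $\Delta_{1a}L_P(2)>0$.*

*Proof.* (a) Since $L_P(12)=2t$, the segment is the face of the four-outcome ball on which $1$, $2$ and $12$ are tight. Its endpoints are the marginal vectors of $(1,2,a,b)$ and $(1,2,b,a)$, and $s_+-s_-=\Delta_{ab}L_P(12)>0$. Averaging one of its points over the permutations of $\{3,\dots,n\}$ gives a point of the segment on the axis.

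Let $Q=P_{t,s}$ lie on the segment. By Theorem 1, $U_Q$ agrees with $P$ on $1$, $2$ and $12$. Hence $\nu=0$ at $Q$, and $L_Q(ab)=P(ab)$. If $\mu=0$ at $Q$, then $P(a)=L_Q(a)$ and $P(b)=L_Q(b)$. Theorem 1 then gives $Q(a)=U_P(a)$ and $Q(b)=U_P(b)$. This means $s=s_+$ and $s=s_-$, a contradiction.

(b) Suppose that $\Delta_{1a}L_P(2)=0$, so that also $\Delta_{2a}L_P(1)=0$. If $ab\notin G$ at $P$, the increment on adding $a$ does not depend on whether $b$ is present. Then $\Delta_{1a}L_P(2b)=\Delta_{2a}L_P(1b)=0$, so $a$ is isolated, contrary to Lemma 9(a).

Thus (a) applies, and Lemma 11 applies on a slightly larger open interval. By (3), $1a\in G$ where the segment meets the axis. By Lemma 11(b), $1a\in G$ on the whole segment.

On the other hand, $\Delta_{1a}L_P(2)=0$ and $\Delta_{2a}L_P(\emptyset)=0$ give $L_P(12a)=2t+L_P(a)$. So $1$, $a$ and $1a$ are all tight at $Q=P_{t,s_-}$. By Theorem 1, $U_Q(1a)=U_Q(1)+U_Q(a)$, which contradicts (2). □

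If $\Delta_{12}L(a)=0$, then $\Delta_{12}L(\emptyset)=0$ and $\Delta_{1a}L(2)=\alpha$. Lemma 12(b) and (3) therefore give
$$\Delta_{12}L(a)=0\ \Longrightarrow\ \alpha,\beta>0\qquad\text{on the axis, within $10\varepsilon$ of $u$.}\tag{6}$$

*Proof of Theorem 5.* On the original space, put $p_k=L_u(\{1,\dots,k\})-L_u(\{1,\dots,k-1\})$. The extreme points of $B(u)$ are the permutations of $(p_1,\dots,p_n)$. The differences $p_{k+1}-p_k$ are non-negative and non-decreasing, so it suffices to prove that $p_2>p_1$.

Suppose instead that $p_1=p_2=t$. Then $\alpha=0$ at $u$, and $1/n-\varepsilon<t<1/n$ by (1).

*Step 1: a long segment on which the lower probabilities are affine.* Lemma 9(a) gives $p_n>p_{n-1}$. Since $n\ge4$, we get $\Delta_{ab}L_u(12)=p_n-p_3>0$. So Lemma 12(a) applies at $u$, with $[s_-,s_+]=[p_3,p_n]$.

Write $Q_s=P_{t,s}$ and $J=(1/n-3\varepsilon,\,1/n+3\varepsilon)$. Let $I$ be the component of $\{s\in J\mid\mu(Q_s)>0\}$ that contains $[p_3,p_n]$. By Lemma 11, $\nu=0$ on $I$ and $\alpha,\beta$ are constant on $I$. They are positive by (6), since the segment meets the axis. Hence $L(a)$, $L(b)$ and $\mu$ are affine on $I$.

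We have $t\notin I$. Otherwise the outcomes $1,2,3$, which have equal masses at $Q_t$, would give $\alpha=\Delta_{12}L(\emptyset)\le\nu=0$. So the left endpoint of $I$ lies in $J$, and $\mu$ vanishes there. Being affine and positive on $I$, the function $\mu$ is strictly increasing. Consequently $I$ extends to the right end of $J$.

If $n=4$, exchanging $3$ and $4$ gives $\mu(Q_{p_3})=\mu(Q_{p_4})$, which is already a contradiction. If $n\ge5$, convexity gives $p_1+\dots+p_5\ge5p_3$. Since also $p_k\ge p_3$ for $k>5$, we obtain $p_3\le1/n$. Therefore
$$[1/n,\ 3/n-2t]\subseteq I.$$

*Step 2: propagation to the uniform distribution.* Consider the triangle
$$\Theta=\{(\tau,s)\mid\tau\ge t,\ \ 1/n\le s\le3/n-2\tau\}.$$
Its base $\tau=t$ is the interval just obtained, and its apex is $u$. For every $\tau\in[t,1/n]$ it contains the corresponding point of the axis.

Both $\alpha$ and $\beta$ are positive on the base, while $\alpha=0$ at the apex. So there is a least $r\in(t,1/n]$ such that $\alpha$ or $\beta$ vanishes at some point of $\Theta$ with $\tau=r$.

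Where $\tau<r$, each edge of the cycle $1,a,2,b$ belongs to every $G_A$ that contains its endpoints. By Lemma 9(b), the events $1$, $a$, $b$, $1a$, $1b$ and $12a$ are essential there. By Proposition 2, each of their lower probabilities is constant along any segment in this region on which the centre gives that event a constant probability. In particular, $L(1)$ depends only on $\tau$.

Take $(\tau,s)\in\Theta$ with $\tau<r$, and put $e=\tau-t$. Join this point to the base points $(t,s)$, $(t,s+e)$ and $(t,s+2e)$. The probability of $a$ is constant on the first segment. Those of $1a$ and $1b$ are constant on the second, and those of $12a$ and $b$ on the third.

Let $f(s)=L_{Q_s}(a)$ and $\tilde f(s)=L_{Q_s}(b)$. Let $g$ and $\tilde g$ be the constant values of $L(1)+\alpha$ and $L(1)+\beta$ on the base. At $(\tau,s)$ we obtain
$$L(a)=f(s),\qquad L(1a)=f(s+e)+g,\qquad L(12a)=f(s+2e)+2g,$$
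$$L(b)=\tilde f(s+2e),\qquad L(1b)=\tilde f(s+e)+\tilde g.$$
Since $f$ and $\tilde f$ are affine, it follows that $\Delta_{12}L(a)=0$ and that $\alpha$ and $\beta$ depend only on $\tau$. By continuity, the same holds when $\tau=r$.

By (6), $\alpha$ and $\beta$ are positive at the point of the axis with $\tau=r$. They are therefore positive on the whole slice $\tau=r$ of $\Theta$. This contradicts the choice of $r$, so $p_2>p_1$. □

*Proof of Proposition 6.* By convexity and the tangency assumption, $(B^\delta(u)-u)/\delta$ converges in the Hausdorff metric to the unit ball $K$ of $N$ in the space of zero-sum vectors. A limit of polytopes with at most $m$ vertices has at most $m$ extreme points. So it suffices to prove the bound for $K$, which is permutation invariant.

Let $g_k=\min_{v\in K}v(A)$ for $|A|=k$. The third differences of $(g_k)$ are non-negative by 3-monotonicity. Since $K=-K$, we have $g_k=g_{n-k}$. This reflection reverses the sign of third differences, so they all vanish. Hence $g_k=-c\,k(n-k)$ for some $c>0$. By strict convexity of this sequence, for each $v\in K$ the non-trivial events with $v(A)=g_{|A|}$ form a chain.

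Suppose that the chain of an extreme point $v$ consists of events of sizes $k_1,\dots,k_m$, with $m\ge1$. The orbit of $v$ under permutations has at least as many elements as there are chains with these sizes. Choosing one event first and then inserting the others shows that this number is at least
$$2^{m-1}\max_j\binom n{k_j}\ \ge\ \sum_j\binom n{k_j}.$$
Every size $1,\dots,n-1$ occurs for some extreme point. Summing over distinct orbits gives at least $\sum_{k=1}^{n-1}\binom nk=2^n-2$ extreme points. □
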